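# A SHORT PROOF OF THE CONVERGENCE RATE OF THE AVERAGED CQ ALGORITHM UNDER HÖLDERIAN REGULARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Wang, Li and Zhou proved that the averaged CQ algorithm converges strongly, at an explicit rate, for a consistent split feasibility problem in Hilbert space. They assume a Hölderian regularity property, one of three stepsize rules, and divergence of the sum of the products of the averaging parameters and the stepsizes. We give a short, self-contained proof of their theorem at full strength. It uses no auxiliary lemma, and the only property of projections that it needs is their variational inequality. Under the same regularity property, the computation also covers a constant parameter $\alpha\in(0,1]$ with any constant stepsize $0<\beta<(4-2\alpha)/\|A\|^2$, where $A$ is the operator of the problem.

**Keywords.** Split feasibility problem, Averaged CQ algorithm, Hölderian error bound, Fejér monotonicity, Convergence rate.

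## 1. Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces, and let $C\subseteq H_1$ and $Q\subseteq H_2$ be closed convex sets. The split feasibility problem (SFP) of Censor and Elfving [7] asks for a point $x$ with

$$x\in C\quad\text{and}\quad Ax\in Q. \tag{1.1}$$

We suppose that the solution set $S:=C\cap A^{-1}Q$ is nonempty. We also suppose that $A\neq0$, since otherwise $S=C$ and the sequences considered below are constant.

Byrne's CQ algorithm [6] solves (1.1) by means of the metric projections $P_C,P_Q$ and the adjoint $A^*$:

$$x_{n+1}=P_C\big(x_n-\beta_nA^*(I-P_Q)Ax_n\big). \tag{1.2}$$

Xu [12] averaged this step with the current iterate and proved weak convergence. We study the version considered in [13], which becomes (1.2) when $\alpha_n\equiv1$.

**Algorithm 1.1.** Start from $x_0\in C$. For $n\ge0$, with $\alpha_n\in[0,1]$ and $\beta_n\ge0$, put

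$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nP_C\big(x_n-\beta_nA^*(I-P_Q)Ax_n\big).$$

The three stepsize rules are as follows, where $\sigma_1>0$ and $\sigma_2\in(0,1)$ are constants and $0/0:=0$:

$$\sigma_1\le\beta_n\le\frac{2}{\|A\|^2}-\sigma_1; \tag{1.3}$$

$$\beta_n=\frac{\rho_n\|(I-P_Q)Ax_n\|^2}{\|A^*(I-P_Q)Ax_n\|^2},\qquad \sigma_2<\rho_n<2-\sigma_2; \tag{1.4}$$

$$\lim_{n\to\infty}\beta_n=0. \tag{1.5}$$

Wang, Hu, Li and Yao [11] obtained rates for (1.2) under bounded linear regularity. Yu, Wang, Li and Zhou [13, Theorem 3.1] extended them to Algorithm 1.1 and to regularity with an exponent $\tau\in(0,1]$, for any of the rules (1.3)–(1.5) with $\sum_n\alpha_n\beta_n=\infty$. Theirs is the only proof of that theorem known to us.

The closest general results concern Fejér monotone sequences. Borwein, Li and Tam [4, Proposition 3.2] treat a descent inequality with a constant coefficient, quoting a recurrence lemma and two facts on Fejér monotonicity. Liu and Lourenço [9, Theorem 4.7] allow variable coefficients, for convex feasibility problems in finite dimensions. Both results take the descent inequality as a hypothesis, and neither covers the present setting as stated.

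Our purpose is to prove [13, Theorem 3.1] more simply; see Theorem 3.1. We regard an iteration as a single move $x_{n+1}=x_n-\alpha_ns_n$ and estimate $\langle s_n,x_n-z\rangle$, for $z\in S$, by adding two variational inequalities. One Riemann sum then gives the rate. This removes the following parts of the proof in [13].

- **The analysis of the unaveraged point.** In [13], estimates are proved for the point produced by (1.2) and transferred to $x_{n+1}$ twice: once for norms, and once for squared distances to $S$. The second transfer amounts to the convexity of $\mathrm d_S^2$. Neither transfer is needed here.
- **Both quoted lemmas.** We use neither the nonexpansiveness properties in [13, Lemma 2.1] nor Polyak's recurrence lemma [10], which is [13, Lemma 2.2].
- **The separate arguments for $\tau=1$ and $\tau<1$.** Both rates are read off from the single inequality (3.7).
- **The repeated case analysis.** The stepsize rules enter once, through (3.2), with one threshold index instead of two.

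The general strategy, a Fejér inequality combined with an error bound, is classical and is shared with [4, 9, 11, 13]. The individual devices are also known. Adding two monotonicity inequalities and completing a square is used for forward-backward splitting by Giselsson [8]; see also [1]. The comparison with an integral appears in [3, Proposition 2.4]; compare [5, Lemma 4.1] and [9]. The final bound by twice the distance to $S$ is that of [2, Theorem 3.3(iv)], and is used in [13] as well. Our contribution is to arrange these devices so that the steps listed above become unnecessary. No result of these papers is assumed.

Section 2 fixes the notation and the regularity property. Section 3 contains the proof, followed by its consequences for switching stepsizes and for larger stepsizes.

## 2. Preliminaries

We write $\mathbb N$ for the positive integers, $\overline{\mathbf B(0,r)}$ for the closed ball of radius $r$ about the origin, and $\mathrm d_\Omega(v):=\inf_{y\in\Omega}\|v-y\|$. If $\Omega$ is a nonempty closed convex subset of a Hilbert space, the point $P_\Omega v$ of $\Omega$ nearest to $v$ satisfies

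$$\langle v-P_\Omega v,\;P_\Omega v-y\rangle\ge0,\qquad\forall y\in\Omega. \tag{2.1}$$

Indeed, the function $t\mapsto\frac12\|v-P_\Omega v+t(P_\Omega v-y)\|^2$ attains its minimum over $[0,1]$ at $0$, and the left side of (2.1) is its derivative there.

The following property is that of [13, Definition 2.3]. The case $\tau=1$ comes from [11].

**Definition 2.1.** Let $0<\tau\le1$. The SFP (1.1) has the *bounded linear regularity property with exponent $\tau$* if, whenever $\overline{\mathbf B(0,r)}$ meets $S$, there is $\gamma_r>0$ with

$$\gamma_r\,\mathrm d_S(x)\le\mathrm d_Q^\tau(Ax),\qquad\forall x\in C\cap\overline{\mathbf B(0,r)}. \tag{2.2}$$

In the estimates below we use the conventions $0^{-a}=\infty$ and $\infty^{-a}=0$ for $a>0$.

## 3. Convergence of the Averaged CQ Algorithm

For a sequence generated by Algorithm 1.1, put

$$w_n:=(I-P_Q)Ax_n,\qquad g_n:=A^*w_n,\qquad s_n:=x_n-P_C(x_n-\beta_ng_n).$$

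Then $x_{n+1}=x_n-\alpha_ns_n$ and $\|w_n\|=\mathrm d_Q(Ax_n)$. Every $x_n$ lies in $C$, because $C$ is convex.

**Theorem 3.1** ([13, Theorem 3.1]). *Let the SFP (1.1) have the bounded linear regularity property with exponent $\tau\in(0,1]$. Let $\{x_n\}$ be generated by Algorithm 1.1, where $\{\beta_n\}$ obeys one of (1.3), (1.4), (1.5) and $\sum_n\alpha_n\beta_n=\infty$. Then $\{x_n\}$ converges strongly to some $x^*\in S$, and there are $\delta>0$, $q\in(0,1)$ and $N\in\mathbb N$ such that, for all $n>N$,*

$$\|x_n-x^*\|\le\begin{cases}2\,\mathrm d_S(x_N)\,q^{\sum_{k=N}^{n-1}\alpha_k\beta_k},&\tau=1,\\[4pt] 2\Big(\mathrm d_S^{2(1-\frac1\tau)}(x_N)+\big(\frac1\tau-1\big)\delta\sum_{k=N}^{n-1}\alpha_k\beta_k\Big)^{-\frac{\tau}{2(1-\tau)}},&0<\tau<1.\end{cases} \tag{3.1}$$

*Proof.* Since $\|g_n\|\le\|A\|\|w_n\|$, there is $N\in\mathbb N$ such that

$$\beta_n\|g_n\|^2\le(2-c)\|w_n\|^2,\qquad\forall n\ge N, \tag{3.2}$$

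where $c=\sigma_1\|A\|^2$, $\sigma_2$ or $1$ under (1.3), (1.4) or (1.5), respectively.

Let $z\in S$ and $n\ge N$. Apply (2.1) to $Q$ with $(v,y)=(Ax_n,Az)$, and to $C$ with $(v,y)=(x_n-\beta_ng_n,z)$. This gives

$$\langle g_n,x_n-z\rangle\ge\|w_n\|^2,\qquad\langle s_n-\beta_ng_n,x_n-z\rangle\ge\langle s_n-\beta_ng_n,s_n\rangle. \tag{3.3}$$

Add $2\beta_n$ times the first inequality to twice the second:

$$\begin{aligned}2\langle s_n,x_n-z\rangle&\ge2\|s_n\|^2-2\beta_n\langle g_n,s_n\rangle+2\beta_n\|w_n\|^2\\&=\|s_n\|^2+\|s_n-\beta_ng_n\|^2+\beta_n\big(2\|w_n\|^2-\beta_n\|g_n\|^2\big).\end{aligned} \tag{3.4}$$

By (3.2), this is at least $\|s_n\|^2+c\beta_n\|w_n\|^2$. Expanding $\|x_n-z-\alpha_ns_n\|^2$ and using $\alpha_n^2\le\alpha_n$, we obtain

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-c\,\alpha_n\beta_n\|w_n\|^2,\qquad\forall z\in S,\ n\ge N. \tag{3.5}$$

In particular, some ball $\overline{\mathbf B(0,r)}$ contains $\{x_n\}$ and meets $S$. Put $u_n:=\mathrm d_S^2(x_n)$ and $\delta:=c\gamma_r^{2/\tau}$. Taking the infimum over $z$ in (3.5) and using (2.2) yields

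$$\delta\,\alpha_n\beta_n\,u_n^{1/\tau}\le u_n-u_{n+1},\qquad\forall n\ge N. \tag{3.6}$$

If $n\ge N$ and $u_n>0$, then $u_N\ge\dots\ge u_n>0$. As $t^{-1/\tau}$ is decreasing,

$$\delta\sum_{k=N}^{n-1}\alpha_k\beta_k\le\sum_{k=N}^{n-1}\frac{u_k-u_{k+1}}{u_k^{1/\tau}}\le\int_{u_n}^{u_N}\frac{dt}{t^{1/\tau}}. \tag{3.7}$$

The integral equals $\ln(u_N/u_n)$ if $\tau=1$, and $(u_n^{-p}-u_N^{-p})/p$ with $p=\frac1\tau-1$ if $\tau<1$. Solving for $u_n$ shows that $2\mathrm d_S(x_n)$ is at most the right side of (3.1), with $q=e^{-\delta/2}$. This bound is trivial if $u_n=0$. Since $\sum_k\alpha_k\beta_k=\infty$, it follows that $\mathrm d_S(x_n)\to0$.

Finally, for $m\ge n\ge N$, (3.5) gives

$$\|x_m-x_n\|\le\inf_{z\in S}\big(\|x_m-z\|+\|x_n-z\|\big)\le2\mathrm d_S(x_n). \tag{3.8}$$

So $\{x_n\}$ is a Cauchy sequence, and its limit $x^*$ lies in the closed set $S$. Letting $m\to\infty$ in (3.8) proves (3.1). $\square$

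The first inequality in (3.3) does not involve $\beta_n$ and holds for every $n$. It shows that $g_n=0$ forces $w_n=0$, so the rule (1.4) is always well defined.

The derivation of (3.5)–(3.8) works for any $c>0$ and $N\ge0$ satisfying (3.2), and it does not use the divergence of $\sum_n\alpha_n\beta_n$. This gives the second theorem of [13], in which the rule may change from step to step.

**Theorem 3.2** ([13, Theorem 3.2]). *Let the SFP (1.1) have the bounded linear regularity property with exponent $\tau\in(0,1]$. In Algorithm 1.1, let $\alpha_n\ge\alpha>0$ for all $n$, and let each $\beta_n$ obey (1.3) or (1.4). Then $\{x_n\}$ converges strongly to some $x^*\in S$, and there is $\eta>0$ such that, for all $n\ge0$,*

$$\|x_n-x^*\|\le\begin{cases}2(1-\eta)^{n/2}\,\mathrm d_S(x_0),&\tau=1,\\[4pt]2\Big(\mathrm d_S^{2(1-\frac1\tau)}(x_0)+\eta\big(\frac1\tau-1\big)n\Big)^{-\frac{\tau}{2(1-\tau)}},&0<\tau<1.\end{cases} \tag{3.9}$$

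*Proof.* Here (3.2) holds with $N=0$ and $c=\min\{\sigma_1\|A\|^2,\sigma_2\}$. Put $b:=\alpha\min\{\sigma_1,\sigma_2/\|A\|^2\}$. Let $\eta:=1-e^{-\delta b}$ if $\tau=1$, and $\eta:=\delta b$ otherwise.

If $u_n>0$, then for every $k<n$ we have $x_k\in C\setminus S$, hence $w_k\ne0$ and $\alpha_k\beta_k\ge b$. Thus (3.7) bounds $2\mathrm d_S(x_n)$ by the right side of (3.9). The bound is trivial if $u_n=0$. The conclusion follows from (3.8) as before. $\square$

Taking $\alpha_n\equiv1$ in the two theorems recovers the results for the CQ algorithm (1.2) in [13, Corollaries 3.3 and 3.4].

Because the proof never estimates the distance from the unaveraged point to $S$, it also allows longer steps. For forward-backward splitting, such a doubling of the admissible range is known [1, 8]. The following corollary obtains it together with the rate (3.1).

**Corollary 3.3.** *Theorem 3.1 remains true if the rules (1.3)–(1.5) are replaced by the assumption that, for some $c>0$ and all large $n$,*

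$$\beta_n\|g_n\|^2\le(2-c)(2-\alpha_n)\|w_n\|^2. \tag{3.10}$$

*In particular, under the same regularity property, its conclusions hold for $\alpha_n\equiv\alpha\in(0,1]$ and $\beta_n\equiv\beta$ with $0<\beta\|A\|^2<4-2\alpha$.*

*Proof.* Subtract $\alpha_n\|s_n\|^2$ from the first line of (3.4) before completing the square. For large $n$,

$$\begin{aligned}2\langle s_n,x_n-z\rangle-\alpha_n\|s_n\|^2&\ge(2-\alpha_n)\|s_n\|^2-2\beta_n\langle g_n,s_n\rangle+2\beta_n\|w_n\|^2\\&\ge2\beta_n\|w_n\|^2-\frac{\beta_n^2\|g_n\|^2}{2-\alpha_n}\ \ge\ c\beta_n\|w_n\|^2.\end{aligned}$$

Multiplying by $\alpha_n$ gives (3.5), and the rest of the proof of Theorem 3.1 is unchanged. For constant parameters, (3.10) holds with $c=2-\beta\|A\|^2/(2-\alpha)>0$. $\square$

When $\|A\|=1$, Corollary 3.3 covers $\alpha_n\equiv\frac14$ and $\beta_n\equiv3$. This choice is tested numerically in [13, Section 4] as one that satisfies none of (1.3)–(1.5).

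## References

Statement numbers in [3, 4, 5, 9] refer to the arXiv versions.

[1] F. J. Aragón-Artacho and D. Torregrosa-Belén. A direct proof of convergence of Davis–Yin splitting algorithm allowing larger stepsizes. arXiv:2108.01318, 2021.

[2] H. H. Bauschke and J. M. Borwein. On the convergence of von Neumann's alternating projection algorithm for two sets. *Set-Valued Analysis*, 1:185–212, 1993.

[3] H. H. Bauschke, M. N. Dao, D. Noll, and H. M. Phan. Proximal point algorithm, Douglas–Rachford algorithm and alternating projections: a case study. arXiv:1501.06603, 2015.

[4] J. M. Borwein, G. Li, and M. K. Tam. Convergence rate analysis for averaged fixed point iterations in the presence of Hölder regularity. arXiv:1510.06823, 2015.

[5] J. M. Borwein, G. Li, and L. Yao. Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets. *SIAM Journal on Optimization*, 24:498–527, 2014. arXiv:1304.7965.

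[6] C. Byrne. Iterative oblique projection onto convex sets and the split feasibility problem. *Inverse Problems*, 18:441–453, 2002.

[7] Y. Censor and T. Elfving. A multiprojection algorithm using Bregman projections in a product space. *Numerical Algorithms*, 8:221–239, 1994.

[8] P. Giselsson. Nonlinear forward-backward splitting with projection correction. arXiv:1908.07449, 2019.

[9] T. Liu and B. F. Lourenço. Convergence analysis under consistent error bounds. arXiv:2008.12968, 2020.

[10] B. T. Polyak. *Introduction to Optimization*. Optimization Software, New York, 1987.

[11] J. H. Wang, Y. H. Hu, C. Li, and J.-C. Yao. Linear convergence of CQ algorithms and applications in gene regulatory network inference. *Inverse Problems*, 33:055017, 2017.

[12] H.-K. Xu. Iterative methods for the split feasibility problem in infinite-dimensional Hilbert spaces. *Inverse Problems*, 26:105018, 2010.

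[13] C. K. W. Yu, J. Wang, Y. Li, and W. Zhou. Convergence rate of the averaged CQ algorithms under Hölderian type bounded linear regularity property. *Optimization Eruditorum*, 2(2):146–156, 2025.
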